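# The complexity of pricing American options on the maximum of independent assets

Claude

*Autonomous unpublished manuscript*

Methods for high-dimensional American options are commonly tested on a call on the maximum of independent lognormal assets, with finitely many exercise dates. The European version of this contract can be valued in time polynomial in the input size and the number of digits required. We show that early exercise changes the worst-case complexity completely. If volatilities and dividend yields may vary deterministically over time, computing the American price to a given number of digits is PSPACE-complete. With constant but large coefficients, it is #P-hard already for two periods. For the time-varying model we also establish a barrier to fast convergence. Any method that reaches accuracy $\varepsilon$ with work polynomial in the input size and of order $\varepsilon^{-\alpha}$, $\alpha<2$, would improve on the exponent of ordinary Monte Carlo for all integrands computed by threshold circuits of any fixed depth.

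## 1 Introduction

It is widely accepted that an American option on many assets is much harder to value than its European counterpart. The evidence comes mainly from the behavior of particular algorithms. It leaves open the possibility that the contracts of actual interest have enough structure for some better algorithm to be both very accurate and insensitive to dimension.

Broadie and Glasserman (2004) provide a natural setting in which to ask the question. The main test of their stochastic mesh is a call on the maximum of independent lognormal assets, which we refer to as the *max-call*. Its European price is so easy to obtain that they use it as a control variate. For the American price they observe an error of order $\text{work}^{-1/4}$. They regard this as too slow for very accurate pricing, but argue that it beats lattices once there are more than a few assets. The same contract is a benchmark in Longstaff and Schwartz (2001), Andersen and Broadie (2004), and Becker, Cheridito, and Jentzen (2019). It has nearly every property a numerical method could exploit: independent coordinates, explicit transition densities, and a value that is convex and increasing in the asset prices.

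Later theory has concentrated on upper bounds. Belomestny, Kaledin, and Schoenmakers (2020) bound the work of a mesh by $\varepsilon^{-4}$ times factors exponential in the dimension. Chen and Goldberg (2026) obtain work polynomial in the dimension and the number of dates at each fixed accuracy. Gonon (2024) shows that value functions can be approximated by neural networks of polynomial size.

Lower bounds for dynamic programming, from Chow and Tsitsiklis (1989) to Belomestny (2026), treat rewards or transitions as unknown functions that must be queried. They do not apply to a contract described by a short list of numbers. Hardness results for explicit inputs include Papadimitriou (1985) on sequential decisions under uncertainty and Chalasani, Jha, and Saias (1999) on path-dependent payoffs. Closest to this paper, Braverman and Pasricha (2014) prove PSPACE-hardness for options compounded to unbounded depth. Their reduction is free to design the underlying security and the layers of the contract. We know of no earlier hardness result for the max-call.

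In this paper we keep the payoff, the lognormal laws, and the independence fixed, and we vary only the numbers of assets and dates and the market parameters. We prove three theorems.

- With time-dependent volatilities and dividend yields, pricing to a given number of digits is PSPACE-complete, whereas the European problem takes polynomial time.
- In the same model, a method with polynomial constants cannot converge at a better power rate than $\text{work}^{-1/2}$ unless that rate can be improved for all integrands computed by threshold circuits of fixed depth. These integrands need have no smoothness, monotonicity, or convexity.
- With constant coefficients, which may be large, pricing to a given number of digits is #P-hard for two periods.

The difficulty in proving such results is that the max-call seems to leave no room for encoding a computation. The assets do not interact, and the holder cannot influence them. We use the exercise decisions themselves. On the paths where an optimal holder has not yet stopped, independent normal variables can be made to behave like a random choice of one node from a finite set. Further decisions then average over nodes and take maxima, as the mesh recursion does. For the second theorem we also reverse the usual role of a control variate, so that the American option serves as the control for an unrelated integral.

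Several supporting devices are borrowed. Carrying each truth value together with its complement goes back to Goldschlager (1977). Splitting a search among several lists follows Pătraşcu and Williams (2010), and our pairwise independent samples are of the kind introduced by Carter and Wegman (1979). Interpolating between instances is familiar from Valiant (1979). Hanasusanto, Kuhn, and Wiesemann (2016) use knapsack volumes, as we do, to prove hardness of a two-stage problem.

Section 2 states the theorems. Section 3 constructs the hard contracts, and Section 4 shows how their prices evaluate large sums. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The max-call pricing problem

There are $n$ assets and exercise dates $t=0,1,\ldots,T$. Under the risk-neutral measure,

$$S^i_t=S^i_{t-1}\exp\left(r-\delta_{it}-\tfrac12\sigma_{it}^2+\sigma_{it}Z_{it}\right) \tag{1}$$

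where the $Z_{it}$ are independent standard normal variables. The discounted payoff and the American price are

$$h_t=e^{-rt}\Big(\max_i S^i_t-K\Big)^+,\qquad Q=\max_\tau E[h_\tau] \tag{2}$$

with $\tau$ ranging over stopping times in $\{0,\ldots,T\}$. The European price is $E[h_T]$.

An *instance* lists the rational numbers $S_0^i>0$ and $K,r,\delta_{it},\sigma_{it}\ge0$. Its *size* $\ell$ is the number of bits in this list plus the largest of $r,\delta_{it},\sigma_{it}$. The second term keeps the number of digits in the price polynomial. We call an instance *mild* if

$$S^i_0=2,\qquad K=1,\qquad 0\le\delta_{it}\le r\le 1/T,\qquad \sum_{i,t}\sigma_{it}\le1$$

In a mild instance, each moment of $\max_t h_t$ is bounded by a constant that does not depend on the instance.

Accuracy is absolute. A randomized algorithm must meet its accuracy with probability at least $2/3$. When such an algorithm is called many times, we make failures negligible by taking medians of logarithmically many repetitions, without further mention.

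We often use the fact that any two adapted payoff processes satisfy

$$\Big|\max_\tau E[h_\tau]-\max_\tau E[h'_\tau]\Big|\le E\Big[\max_t|h_t-h'_t|\Big] \tag{3}$$

In particular, irrational parameters can be rounded. Our constructions set many volatilities to zero. By (3), sufficiently small positive values would serve equally well, so the results also cover models with a transition density.

### 2.1 The cost of high accuracy

**PROPOSITION 1** (Upper bounds) *The European price can be computed to within $\varepsilon$ in time polynomial in $\ell$ and $\log(1/\varepsilon)$. The American price can be computed to within $\varepsilon$ in space polynomial in $\ell$ and $\log(1/\varepsilon)$.*

**THEOREM 1** (Complexity of early exercise) *Computing $Q$ to a number of digits specified in unary is PSPACE-complete under polynomial-time Turing reductions. This remains true for mild instances.*

Thus, unless P = PSPACE, no deterministic method prices the American max-call in model (1) with work polynomial in $\ell$ and $\log(1/\varepsilon)$. Proposition 1 shows that early exercise is responsible.

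### 2.2 The rate of convergence

Theorem 1 leaves room for a method of high algebraic order, with work $\varepsilon^{-\alpha}$ for some small $\alpha$. The next result addresses such methods.

By a *threshold circuit* we mean a Boolean circuit whose gates have any number of inputs and whose gate outputs depend only on how many of those inputs equal 1. AND, OR, NOT, parity, and majority gates are all allowed. The size $|f|$ of a circuit $f$ counts its inputs, gates, and wires.

Circuits of fixed depth and polynomial size form the class $\mathrm{TC}^0$. They can add and multiply long lists of numbers, divide, compare, and approximate elementary functions (Reif and Tate, 1992; Hesse, Allender, and Barrington, 2002). Ordinary Monte Carlo estimates the mean of $f$ over uniformly random inputs to within $\varepsilon$ from order $\varepsilon^{-2}$ evaluations.

**THEOREM 2** (Monte Carlo barrier) *Suppose that some algorithm, possibly randomized, prices all mild instances to within $\varepsilon$ with work $O(\ell^a\varepsilon^{-\alpha})$, where $a$ and $0<\alpha<2$ are constants. Then for each depth $d$ the following hold.*

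*(i) For some $\beta<2$, a randomized algorithm estimates the mean of any threshold circuit $f$ of depth $d$ to within $\varepsilon$ with work $|f|^{O(1)}\varepsilon^{-\beta}$.*

*(ii) For each $\gamma>0$, a randomized algorithm decides whether such a circuit with $m$ inputs ever outputs 1, with work $|f|^{O(1)}2^{(\alpha+\gamma)m}$.*

Beating the square-root rate for this one contract would therefore beat it for a very broad class of integration problems. Convergence at a better power rate than $\text{work}^{-1}$ would also give an exponential saving over exhaustive search.

Theorem 2 is a reduction, not an unconditional lower bound, but we know of no algorithm achieving (i), or achieving (ii) with $\alpha<1$. Barriers of this type have often been based on exponential-time hypotheses for formulas with short clauses. Subexponential algorithms for those formulas have recently been reported (see Kundu *et al*, 2026), and we use no such hypothesis.

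### 2.3 Constant coefficients

The first two theorems use term structures of volatility and dividends. The next applies to independent geometric Brownian motions, the model in equation (23) of Broadie and Glasserman (2004) with zero correlations.

**THEOREM 3** (Two periods) *Computing $Q$ to a number of digits specified in unary is #P-hard even when $T=2$ and $\delta_{it}$ and $\sigma_{it}$ do not depend on $t$.*

The instances used for Theorem 3 are not mild. Their volatilities and dividend yields grow polynomially with the size of the problem being encoded.

## 3 Construction of the hard contracts

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\psi(x)=E[(x+Z)^+]$. Then $\psi'=\Phi$ and $\psi(0)=\phi(0)$. For a vector $x$, we write $\bar x=\max_i x_i$, and $x\wedge\rho$ is the vector with entries $\min(x_i,\rho)$. In this section $C$ is an absolute constant whose value may change, and $\theta_0>0$ is a sufficiently small absolute constant.

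### 3.1 Additive problems

In an *additive problem*, each asset has a position $X^i_t$ that starts at zero and moves by independent normal steps. An asset stays still unless a step is specified. At each date $t\ge1$, after the steps, a nonempty set of assets is *offered*, with offsets $a_{it}$. Stopping pays

$$g_t=\max\{a_{it}+X^i_t: i\text{ is offered at }t\}$$

and the holder must stop by the last date. One asset, cash, never moves. To offer the *amount* $a$ is to offer cash with offset $a$. The *data* of the problem are the offsets and the means and standard deviations of the steps.

The value at any date is nondecreasing and 1-Lipschitz in the maximum norm as a function of the current positions. The same is true as a function of the offsets. Adding a constant to all remaining offsets adds that constant to the value.

**LEMMA 1** (Passage to the max-call) *Consider an additive problem with at most $n$ assets, $T$ dates, and rational data bounded in absolute value by $B\ge1$. For $0<\varepsilon<1$, let $P=\lceil CnTB/\varepsilon\rceil$ and $\lambda=P^{-7}$. Give the offset $-P^2$ to each asset that is not offered, and put $a_{i0}=0$ and $g_0=0$. Then*

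$$S^i_t=2\exp\left(rt/2+\lambda(a_{it}+X^i_t)\right),\qquad r=8P^{-5},\qquad K=1 \tag{4}$$

*defines a mild instance. At any date and any positions in $[-B,B]$, its exercise and continuation values, rescaled by $v\mapsto(v-1)/(2\lambda)$, are within $\varepsilon$ of those of the additive problem.*

A pricing algorithm for mild instances therefore evaluates any additive problem with a nonnegative value.

*Remark:* A procedure that only decides whether to exercise at time 0 can do the same, by bisection on a common shift of the offsets. The proof of Theorem 1 thus shows that this decision is also PSPACE-hard.

### 3.2 Testing requirements

A *requirement* is a set $\mathcal C_j$ of assets that have finished moving. Given a floor $-L<0$, its score is

$$u_j=\max\Big(-L,\ \max_{i\in\mathcal C_j}X^i\Big)$$

We can offer the payoff $a+u_j$ by offering the assets of $\mathcal C_j$ with offset $a$, together with the amount $a-L$.

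A *test block* for $M$ requirements consists of $M$ pairs of dates and has an integer parameter $\mu$. The $j$th pair uses one new asset.

1. At the first date, the new asset takes a standard normal step, and the payoff $\psi(-2\mu)+u_j$ is offered.
2. At the second date, the new asset takes another standard normal step and is offered with offset $-\mu$.

If continuing beyond the pair is worth $c$, then the value before the pair is

$$\Gamma(u_j,c)=E\left[\max\left(\psi(-2\mu)+u_j,\ c+\psi(Z-\mu-c)\right)\right]$$

For each $j$, we lower the offsets of the $j$th pair and of all later dates by $\Gamma(0,0)$. Placed in front of a problem of value $c$, the block then has value $F(u,c)=c_0$, where $c_M=c$ and $c_{j-1}=\Gamma(u_j,c_j)-\Gamma(0,0)$.

**LEMMA 2** (Test block) *Let $\mu\ge1+2\sqrt{\ln(3M)}$, $p=\Phi(-\mu)$, and $\zeta=2^{-4(\mu+1)^2}$. Then $\zeta\le p$, $F(0,0)=0$, and on $[-\zeta,\zeta]^{M+1}$,*

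$$\frac p4\le\frac{\partial F}{\partial u_j}\le\frac{3p}2\le\frac1{4M},\qquad \frac12\le\frac{\partial F}{\partial c}\le1$$

### 3.3 Selecting a random node

Let $N\ge2$, $0<\theta\le\theta_0/N$, and $0<L\le\theta^2$. Put

$$\rho=\theta L,\qquad \eta=\theta\rho,\qquad z=\lceil\sqrt{2\ln N}\,\rceil$$

We say that a vector of positions *selects* a set $A$ if the positions in $A$ lie in $[-\rho,\rho]$ and all the others are at most $-L$.

A *selection block* has two dates and $N$ new assets, called *nodes*.

1. At the first date, each node takes a step with mean $-z$ and variance 1, and the amount $\eta\phi(0)$ is offered.
2. At the second date, each node takes a step with mean 0 and variance $\eta^2$, and all the nodes are offered with offset 0.

Let $G[W]$ be the value of the block when continuing beyond it is worth $W(y)$, where $y$ is the vector of final node positions.

If all nodes are low, the holder takes the cash. If some node is high, the holder takes that node. On nearly all the remaining paths, exactly one node is close to zero and the rest are well below it. These paths have probability close to

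$$\omega=N\eta\,\phi(0)\phi(z)\Phi(z)^{N-1}$$

**LEMMA 3** (Selection block) *We have $\theta\eta\le\omega\le1$. Let $0<s\le\theta\eta$ and $0\le\xi\le1$. Suppose that $W$ is nonnegative and 1-Lipschitz in the maximum norm, and that $W(y)\le(1+\xi)s$ whenever $\bar y\le\rho$. Then*

$$G[W]-G[0]\le(1+\xi+C\theta)\,\omega s$$

*Suppose also that $|W(y)-sU(j)|\le\xi s$ whenever $y$ selects $\{j\}$, where $U(j)\in[0,1]$. Then*

$$\Big|G[W]-G[0]-\frac{\omega s}N\sum_{j=1}^NU(j)\Big|\le(\xi+C\theta)\,\omega s$$

The error is small relative to $\omega s$, however small $s$ may be. This is what allows polynomially many blocks to be nested using only polynomially many digits.

### 3.4 Nested programs

A *nested program* has a set of inputs, $q\ge1$ stages with $N$ nodes each, and thresholds $\kappa_1,\ldots,\kappa_q\in[0,1]$. It also has $M$ requirements, each a set of inputs and nodes. Take a set $A$ of inputs and one node $j_l$ from each stage. Let $U_q(A,j_1,\ldots,j_q)$ be 1 if $A\cup\{j_1,\ldots,j_q\}$ meets every requirement, and 0 otherwise. Define

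$$U_{l-1}(A,j_1,\ldots,j_{l-1})=\Big(\frac1N\sum_{j=1}^NU_l(A,j_1,\ldots,j_{l-1},j)-\kappa_l\Big)^+ \tag{5}$$

**PROPOSITION 2** (Embedding a program) *Let $1/\theta$ be an integer with $\theta\le\theta_0/(N+M+q)$. There are rational numbers $L\le\theta^2$, $\rho=\theta L$, and $s\in[\theta^{Cq},\theta^2\rho]$, and an additive problem, with the following properties.*

*(a) The inputs are assets held at fixed positions $x$. There are $qN+M+1$ other assets and $3q+2M+1$ dates. The data are rational, are bounded by $C/\theta$, and do not depend on the set of inputs. Whenever an input is offered with offset $a$, the amount $a-L$ is also offered.*

*(b) The value satisfies $0\le W(x)\le2s$ if $\bar x\le\rho$. If $x$ selects $A$, then*

$$|W(x)-sU_0(A)|\le C(M+q)\theta s$$

*(c) The problem can be constructed from the prices of two mild instances, each to accuracy $\theta^{Cq}$. The sizes of these instances and the remaining work are polynomial in the size of the program and $\log(1/\theta)$.*

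Recursion (5) is convex and increasing, and it never takes the larger of two continuation values. It can nevertheless evaluate a quantified Boolean formula. The random nodes guess the truth values of both branches below a quantifier, and a threshold checks that both guesses are right. This gives Theorem 1.

## 4 Summation by pricing

Theorem 2 requires more economy, because any fixed power of accuracy lost in the reduction would change the exponent. The first step is to evaluate a circuit with a bounded number of selection blocks.

**LEMMA 4** (Circuits as programs) *Given a threshold circuit $f$ of fixed depth $d$, one can construct in polynomial time a nested program with $q=O(d)$ and $N,M\le|f|^{O(1)}$. Its inputs are the literals of $f$, and $U_0(A)=N^{-q}f(b)$ whenever $A$ is the set of literals made true by $b$.*

The second step is to supply the circuit with many arguments at once. We take $k$ lists of $\nu$ binary strings and create one asset for each entry. The first move of these $k\nu$ assets chooses among $\nu^k$ combinations of strings. It may also choose several entries from one list, and we remove that contribution by extrapolating in the first-period volatility.

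**PROPOSITION 3** (Sums from prices) *Under the hypothesis of Theorem 2, there is a constant $c_0$, depending only on $a$, such that the following holds for all fixed $k$ and $d$. Let $f(v_1,\ldots,v_k)$ be a threshold circuit of depth $d$ on $k$ strings, let $R\ge2$, and let $\nu\ge R|f|$ be sufficiently large. Then there is a function $\tilde f$ with*

$$|\tilde f-f|\le f/R \tag{6}$$

*whose sum over the product of any $k$ lists of at most $\nu$ strings can be computed to within $\varepsilon\nu^k$, for $\nu^{-3k}\le\varepsilon\le1$, with work*

$$(R|f|)^{O(1)}\,\nu^{c_0}\,\varepsilon^{-\alpha}$$

*The function $\tilde f$ is fixed, within the same work bound, before the lists are chosen.*

The exponent $O(1)$ depends on $k$ and $d$, but $c_0$ does not. For large $k$, the factor $\nu^{c_0}$ is therefore a small power of the number of terms in the sum. The error in (6) is far larger than $\varepsilon$, so we use $\tilde f$ only as a control variate and estimate the mean of $f-\tilde f$ from a smaller sample.

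## 5 Conclusions

Independence makes the European max-call a one-dimensional integral. With early exercise and deterministic term structures, accurate pricing of the same contract is as hard as any problem solvable in polynomial space. In that model, a method with polynomial constants can improve on the Monte Carlo exponent only if the exponent can be improved for all threshold circuits of fixed depth. These results support the case that Broadie and Glasserman made for simulation, and they extend the comparison from lattices to all algorithms.

The theorems concern worst cases as the number of assets grows, and the hard instances have finely tuned parameters. They say nothing about a particular five-asset example, and they do not exclude work polynomial in $1/\varepsilon$. We have not proved Theorems 1 and 2 for constant coefficients, where we establish only #P-hardness. We also do not know whether any of the hardness survives when all assets share one moderate volatility and one dividend yield.

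## Appendix

**Proof of Proposition 1:** Let $\ln S^i_T$ have mean $m_i$ and standard deviation $v_i$. These are polynomially bounded in $\ell$. After an exponentially small perturbation, we may take them to be rational with $v_i>0$. Then

$$E[h_T]=e^{-rT}\int_{\ln K}^\infty e^x\Big(1-\prod_i\Phi\big((x-m_i)/v_i\big)\Big)dx$$

Normal tail bounds allow us to restrict the integral to a polynomially bounded interval. Let $N$ be a sufficiently large polynomial in $\ell$ and $\log(1/\varepsilon)$. Cut the interval at the integers and at the points $m_i+jv_i$, $|j|\le N$.

On each piece, each factor is either within $2^{-N}$ of 0 or 1, or has an argument that varies by at most 1. In the latter case its Taylor polynomial of degree $N$ has error $O(2^{-N})$, because $\Phi$ is bounded on the strip $|\operatorname{Im}x|\le2$. Expand $e^x$ in the same way. The resulting polynomials can be multiplied and integrated in polynomial time.

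For the American price, round each $Z_{it}$ to the nearest point of $2^{-N}\mathbb Z\cap[-N,N]$. By (3), the price changes by at most $2^{\mathrm{poly}(\ell)-N}$. Since the steps are independent, the rounded problem is solved by backward induction on a tree of depth $T$ with $2^{O(nN)}$ branches at each vertex. A depth-first evaluation stores one branch index and one partial sum at each level, each with polynomially many bits. □

**Proof of Lemma 1:** Let the step of asset $i$ at date $t$ have mean $b_{it}$ and standard deviation $v_{it}$. Then (4) has the form (1), with the rational parameters

$$\sigma_{it}=\lambda v_{it},\qquad \delta_{it}=r/2-\lambda(a_{it}-a_{i,t-1}+b_{it})-\lambda^2v_{it}^2/2$$

We have $|\delta_{it}-r/2|\le4\lambda P^2=r/2$, $rT\le1$, and $\sum\sigma_{it}\le\lambda nTB\le1$. So the instance is mild.

Start from positions in $[-B,B]$, and let $Y=B(2+T+\sum|Z_{it}|)$, where the sum is over the remaining steps. Let $\tilde g_t$ be the maximum of $a_{it}+X_t^i$ over all assets, offered or not. Both $|g_t|$ and $|\tilde g_t|$ are at most $Y$, and the two agree unless $2Y>P^2$. Hence $|\tilde g_t-g_t|\le4Y^2/P^2$.

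The payoff is $h_t=(2e^{-rt/2+\lambda\tilde g_t}-e^{-rt})^+$. Taylor's formula and the inequality $(1+2b)^-\le b^2$ give

$$|h_t-1-2\lambda\tilde g_t|\le C(rT+\lambda Y)^2e^{\lambda Y}$$

Since $\lambda nTB\le1$, it follows that

$$E\Big[\max_t\Big|\frac{h_t-1}{2\lambda}-g_t\Big|\Big]\le\frac{C(nTB)^2}{P^2}$$

This is at most $\varepsilon$ when the constant in the definition of $P$ is large enough. Now apply (3). □

**Proof of Lemma 2:** The integer $\mu$ is at least 4. Using $\Phi(-x)\ge\phi(x+1)$ for $x\ge0$, we get

$$p\,\Phi(-2\mu-1)\ge e^{-5(\mu+1)^2/2}/(2\pi)\ge3\zeta$$

Thus $\zeta\le p/3$, and $\psi'\ge3\zeta/p$ on $[-2\mu-1,\infty)$.

Let $|u|,|c|\le\zeta$. The holder stops at the first date of a pair when $Z\le z^*$, where

$$z^*=\mu+c+\psi^{-1}\big(\psi(-2\mu)+u-c\big)$$

The preceding bounds give $|z^*+\mu|\le p/3+2p/3=p$. Differentiating under the expectation,

$$\frac{\partial\Gamma}{\partial u}=\Phi(z^*)\in\Big[\frac p2,\frac{3p}2\Big]$$

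$$\frac{\partial\Gamma}{\partial c}=P(Z>z^*,\ Z+Z'\le\mu+c)\ge1-\frac{3p}2-\Phi\Big(\frac{1-\mu}{\sqrt2}\Big)$$

Both $p$ and $\Phi((1-\mu)/\sqrt2)$ are at most $\frac12e^{-(\mu-1)^2/4}\le1/(6M)$. Therefore $1-1/(2M)\le\partial\Gamma/\partial c\le1$.

Because $\Gamma$ is 1-Lipschitz in the maximum norm, every $c_j$ stays in $[-\zeta,\zeta]$. The chain rule and $(1-1/(2M))^M\ge1/2$ complete the proof. □

**Proof of Lemma 3:** The choice of $z$ gives $\Phi(z)^N\ge1/2$ and $1/(CN)\le N\phi(z)\le1$. These imply the bounds on $\omega$.

Let $x$ and $y$ be the node positions after the first and second dates. Put $c(y)=W(y\wedge\rho)$, so that $0\le c\le(1+\xi)s\le2s$. If $\bar y>\rho$, then $W(y)\le2s+\bar y-\rho\le\bar y$, and also $c(y)\le\bar y$. Hence $G[W]=G[c]$.

Let $J=E[\bar y^+\mid x]$. Since $\max(\bar y,c)=\bar y^++(c-\bar y^+)^+$,

$$G[c]=E\Big[\max\Big(\eta\phi(0),\ J+E\big[(c-\bar y^+)^+\mid x\big]\Big)\Big]$$

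Using $0\le c\le2\theta\eta$, we obtain

$$E[c;\Omega_-]\le G[c]-G[0]\le E[c;\Omega_+] \tag{7}$$

where

$$\Omega_-=\{J\ge\eta\phi(0),\ \bar y\le0\},\qquad \Omega_+=\{J\ge\eta\phi(0)-2\theta\eta,\ \bar y\le2\theta\eta\}$$

We estimate these events using

$$\eta\max_j\psi(x_j/\eta)\le J\le\eta\sum_j\psi(x_j/\eta) \tag{8}$$

The density of each $x_j$ is $(1+O(\theta))\phi(z)$ on $[-\rho,\rho]$, and it decreases to the right of that interval.

Let $\Omega_j$ be the event that $x_j\ge0$, $-\rho\le y_j\le0$, and $y_i\le-L$ for all $i\ne j$. These events are disjoint and equally likely, and $y$ selects $\{j\}$ on $\Omega_j$. By (8), $\Omega_j\subset\Omega_-$.

If the second step of node $j$ is $-\eta t$ with $0\le t\le1/\theta$, then every $x_j\in[0,\eta t]$ satisfies the conditions on that node. Those conditions therefore have probability at least $(1-C\theta)\phi(z)\eta(\phi(0)-\phi(1/\theta))$. Also $P(y_i\le-L)\ge(1-4L)\Phi(z)$, and $NL\le\theta$. Hence

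$$P(\Omega_j)\ge(1-C\theta)\,\omega/N \tag{9}$$

For the upper bound, let $0\le b\le1/\theta$. Integrating over $x_j$ gives

$$H(b):=P(x_j\ge-b\eta,\ y_j\le2\theta\eta)\le(1+C\theta)\phi(z)\eta\,\psi(b+2\theta)$$

The part of $\Omega_+$ on which at least two of the $x_j$ exceed $-\rho$ has probability at most

$$N^2H(1/\theta)^2\le C(N\phi(z))^2\rho^2\le C\theta\omega$$

because $\rho^2=\eta L$.

On the rest of $\Omega_+$, the nodes with $x_i\le-\rho$ contribute at most $N\psi(-1/\theta)\le\theta$ to the sum in (8). So there is one node $j$ with $\psi(x_j/\eta)\ge\psi(0)-3\theta$, and all other $x_i$ are negative. The first condition forces $x_j\ge-12\theta\eta$. This part has probability at most $NH(12\theta)\Phi(z)^{N-1}$. Altogether,

$$P(\Omega_+)\le(1+C\theta)\,\omega \tag{10}$$

Inequalities (7) and (10) prove the first assertion. By (9) and (10), each $\Omega_j$ has probability $(1+O(\theta))\omega/N$, and the remainder of $\Omega_+$ has probability $O(\theta\omega)$. Since $|c-sU(j)|\le\xi s$ on $\Omega_j$, the second assertion follows from (7). □

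**Proof of Proposition 2:** Let $\mu=1+\lceil3\sqrt{\ln(1/\theta)}\,\rceil$, take $p$ and $\zeta$ from Lemma 2, and set $L=\zeta$. Then $\theta^C\le L\le p\le\theta^3$. Define $\rho$, $\eta$, and $\omega$ as in Section 3.3, and put

$$s_q=pL/4\le\theta\eta,\qquad s_{l-1}=\omega s_l,\qquad s=s_0$$

We build the problem backwards. At stage $l$ its value $W_l$ is a nonnegative function of the positions of the inputs and of the nodes in stages $1,\ldots,l$. We maintain two properties:

1. $W_l\le(1+\xi_l)s_l$ if all these positions are at most $\rho$.
2. $|W_l-s_lU_l(A,j_1,\ldots,j_l)|\le\xi_ls_l$ if the positions select $A\cup\{j_1,\ldots,j_l\}$.

Begin with a test block for the $M$ requirements, followed by a last date offering the amount 0. Raise all offsets by $s_q$, and put in front a date offering the amount 0. The value is $W_q=(F(u,0)+s_q)^+$.

If all positions are at most $\rho$, then $u\in[-L,\rho]^M$, and Lemma 2 gives $F\le\frac32Mp\rho=6M\theta s_q$. If the selected set meets every requirement, then all $|u_j|\le\rho$, so $|F|\le6M\theta s_q$. If it misses a requirement, then some $u_j=-L$, so $F\le6M\theta s_q-s_q$. Both properties hold with $\xi_q=6M\theta$.

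Given $W_l$, put in front the selection block for stage $l$. Lower all offsets by $G[0]+s_{l-1}\kappa_l$, and put in front another date offering the amount 0. Then

$$W_{l-1}=\big(G[W_l]-G[0]-s_{l-1}\kappa_l\big)^+$$

Apply Lemma 3 with the earlier positions held fixed. By (5), both properties hold with $\xi_{l-1}=\xi_l+C\theta$, which stays below $1/2$ by the choice of $\theta$. This proves (b) for the unrounded offsets. The bound $s\ge\theta^{Cq}$ follows from $\omega\ge\theta\eta$.

Each offset is a sum of $O(M+q)$ terms. All are explicit except $\Gamma(0,0)$ and $G[0]$. These two are positive values of two-date additive problems, so Lemma 1 obtains them from two prices. Round all terms to within $\theta s/(M+q)$, keeping $L$ and the first amount 0 exact. This changes $W$ by $O(\theta s)$. Finally, round $s$ down with relative error at most $\theta$. Properties (a) and (c) follow from the construction. □

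**Proof of Theorem 1:** Membership is given by Proposition 1. For hardness we reduce from deciding the truth of a formula $\mathsf Q_1x_1\cdots\mathsf Q_mx_m\,\varphi(x)$, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

Let $f_i(x_1,\ldots,x_i)$ be the truth value once the first $i$ variables are fixed. Then $f_m=\varphi$ and

$$f_{i-1}(x_1,\ldots,x_{i-1})=f_i(x_1,\ldots,x_{i-1},0)\circ_i f_i(x_1,\ldots,x_{i-1},1)$$

where $\circ_i$ is AND or OR. Introduce bits $b_{i0}$ and $b_{i1}$, and write $b_i^*=b_{i,x_i}$ and $b_0^*=1$. Consider the conditions

$$(D_i)\quad b_{i0}\circ_i b_{i1}=b^*_{i-1}\quad(1\le i\le m),\qquad\qquad (D_{m+1})\quad\varphi(x)=b_m^*$$

Take a circuit that checks these conditions, and introduce one auxiliary variable for each gate. This gives a conjunction of polynomially many clauses. It has exactly one satisfying choice of auxiliary variables if the conditions hold, and none otherwise.

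Order the variables as $b_{10},b_{11},x_1,\ldots,b_{m0},b_{m1},x_m$, followed by the auxiliary variables, and let $q$ be their total number. Form a nested program with no inputs and $N=2$. The nodes of stage $l$ are the two literals of the $l$th variable, and the requirements are the clauses. Set $\kappa_l=2^{l-q-1}$ if the $l$th variable is one of the $x_i$, and $\kappa_l=0$ otherwise.

Write $V_l=2^{q-l}U_l$. Recursion (5) replaces a pair $V(0),V(1)$ by $(V(0)+V(1)-1)^+$ at each $x_i$, and by $V(0)+V(1)$ at every other variable. We claim that

$$V_{3i}=\mathbf 1\{D_1,\ldots,D_i\text{ hold and }f_i(x_1,\ldots,x_i)=b_i^*\} \tag{11}$$

Summing over the auxiliary variables proves this for $i=m$. Suppose it holds for some $i\ge1$. The conditions $D_1,\ldots,D_i$ do not involve $x_i$. So the step at $x_i$ gives 1 exactly when these conditions hold and $b_{i0},b_{i1}$ are the two true values of $f_i$. In the sum over $b_{i0}$ and $b_{i1}$, only that pair can contribute. For that pair, $D_i$ says that $f_{i-1}=b^*_{i-1}$. This proves (11) for $i-1$.

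Consequently $U_0=2^{-q}$ if the formula is true, and $U_0=0$ if it is false. In Proposition 2, choose $\theta$ so that the error is at most $2^{-q}s/10$. Apply Lemma 1 with the same accuracy. One more price, to within $\lambda2^{-q}s/10$, decides the formula. Since $\log(1/\theta)=O(q+\log M)$ and $s\ge\theta^{Cq}$, the three instances have polynomial size and need only polynomially many digits. □

**Proof of Lemma 4:** A *ramp gate* outputs $(\Sigma-\kappa)^+$, where $\Sigma$ is the sum of its incoming wires and $\kappa\ge0$ is an integer. Parallel wires are allowed, and the constant 1 is available.

We compute the output of each gate of $f$, together with its complement, by three layers of ramp gates. Suppose the gate has inputs $b_1,\ldots,b_w$ with complements $b_1',\ldots,b_w'$, and let $c=\sum b_i$. The first layer computes all the products $b_ib_j'=(b_i+b_j'-1)^+$, whose sum is $c(w-c)$. The second layer computes, for $0\le t\le w$,

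$$\mathbf 1\{c=t\}=\big(1-(c-t)^2\big)^+=\Big(\sum_{i,j}b_ib_j'+2t\sum_ib_i+w\sum_ib_i'+1-w^2-t^2\Big)^+$$

The third layer adds these indicators over the accepted values of $t$, and separately over the rejected values.

Insert copying gates so that each wire joins consecutive layers and each layer contains the constant 1. Add wires from the constants so that all gates have the same threshold $\kappa$. The size remains polynomial.

Number the layers of wires $1,\ldots,q$, starting from the output. Take the wires of layer $l$ as the nodes of stage $l$, and pad each stage with unused nodes to a common size $N\ge\max(\kappa,2)$. There are three kinds of requirements:

1. The set of wires entering the output gate.
2. For each wire $j$ of a stage $l<q$, the other nodes of stage $l$ together with the wires entering the source of $j$.
3. For each wire $j$ of stage $q$ whose source is a literal, the other nodes of stage $q$ together with that literal.

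Thus $U_q=1$ exactly when $j_1,\ldots,j_q$ is a path from the output back to a true literal or to the constant. Put $\kappa_l=\kappa N^{l-q-1}$. By induction in (5), $N^{q-l}U_l$ is the value carried by $j_l$ if $j_1,\ldots,j_l$ is a path back from the output, and is zero otherwise. Hence $N^qU_0=f$. □

**Proof of Proposition 3:** In this proof, constants may depend on $k$, $d$, and $a$, and *polynomial* means at most $(R|f|)^{O(1)}$. Every polynomial quantity is at most $\nu^{O(1)}$. A *transversal* is a choice of one entry from each list.

*Step 1: the contract.* Let $p$ and $\zeta$ be the constants of Lemma 2 for $M=k$ and the least admissible $\mu$. Put $\xi=(p/40)^k/(48R)$.

Take the program of Lemma 4, and use the list entries as its inputs. In each requirement, replace a literal concerning $v_l$ by all entries of list $l$ that make it true. Then $U_0(A)=N^{-q}f(A)$ for every transversal $A$.

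Apply Proposition 2, and write $s_*=sN^{-q}/2$. Choose $1/\theta$ polynomial and so large that the error in (b) is at most $\xi s_*$, that $L\le\zeta$, and that $2s\le p\rho/4$. Then $1/s_*$ is polynomial. Lower all offsets by $s_*$, and put in front a date offering the amount 0. The new value $W$ still lies in $[0,2s]$ when $\bar x\le\rho$. If $x$ selects a transversal $A$, then

$$W(x)=0\ \text{ if }f(A)=0,\qquad |W(x)-s_*|\le\xi s_*\ \text{ if }f(A)=1 \tag{12}$$

In front of this, put a test block with constants $p$ and $\zeta$, whose $k$ requirements are the lists and whose floor is $-L$. In front of that, put date 1. At date 1 the inputs move to their positions $x$, and the inputs and cash are all offered with offset $s_*/4$. The gain from continuing at date 1 is

$$V(x)=F(u,W(x))-\bar x^+-s_*/4$$

where $u_l$ is the score of list $l$. For $\bar x\le\rho$, Lemma 2 gives $F\le W+\frac14\bar x^+-\frac p4\max_lu_l^-$. Since $\bar x^+=\max_l u_l^+$,

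$$V(x)\le W(x)-\frac p4\max_l|u_l|-\frac{s_*}4 \tag{13}$$

For $\bar x>\rho$, the Lipschitz property gives $V(x)\le V(x\wedge\rho)$. Hence

$$V(x)\le-s_*/4\quad\text{unless }|u_l|<\rho\text{ for every }l \tag{14}$$

Round the offsets of the new block, computing its constant $\Gamma(0,0)$ by quadrature. Apply Lemma 1, allowing for $k\nu$ inputs and taking $B$ to be $2\nu^2$ times a polynomial bound on the data specified so far. Choose the accuracies so that the option's gain from continuing, divided by $2\lambda$, is within $\xi s_*$ of $V$. Call the positive part of this rescaled gain $D(x)$. We use the same $\lambda$ for all lists, and $1/\lambda$ is at most $\nu^{21}$ times a polynomial.

An input with $x_i\le-L$ is dominated by cash at every date $t\ge1$, whether or not it is offered. Deleting it therefore leaves $D$ exactly unchanged. We call the other inputs *active*, and we write $D_A$ for $D$ when the active set is $A$. It follows that the comparison with $V$ holds whenever $\bar x\le B$. In that range $D\le1$, and by (14), $D=0$ unless $\bar x<\rho$ and every list has an active entry.

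*Step 2: the function $\tilde f$.* For a transversal $A$, define

$$I(A)=\int_{[-L,L]^k}D_A(x)\,dx$$

This depends only on the $k$ strings in $A$. If $f(A)=0$, then (12)–(14) give $I(A)=0$.

Suppose that $f(A)=1$. Put $D_*(x)=(F(x,s_*)-\bar x^+-s_*/4)^+$, and let $I_*$ be its integral over $[-\rho,\rho]^k$. On that cube $|D_A-D_*|\le2\xi s_*$, and outside it $D_A=0$. By (13), both functions vanish on the part of the cube where $\max_l|x_l|\ge4s_*/p$. By Lemma 2, $D_*\ge s_*/8$ where $\max_l|x_l|\le s_*/10$. Therefore

$$I_*\ge\frac{s_*}8\Big(\frac{s_*}5\Big)^k,\qquad |I(A)-I_*|\le2\xi s_*\Big(\frac{8s_*}p\Big)^k\le\frac{I_*}{3R}$$

The integral $I_*$ has fixed dimension. Its integrand is Lipschitz and is obtained from $k$ one-dimensional integrals. Elementary quadrature thus gives, with polynomial work, a number $\hat I$ within $I_*/(3R)$ of $I_*$. The function $\tilde f=I/\hat I$ satisfies (6).

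*Step 3: extrapolation.* Let $z=\lceil\sqrt{2\ln(k\nu)}\,\rceil$ and $w_0=1/\lceil\nu^{1/k}\rceil$. For $w=w_0,2w_0,\ldots,Jw_0$, where the constant $J$ is chosen below, specify the steps at date 1 by

$$x_i=-L+L(Z_i-z)/w$$

Their means and standard deviations are bounded by $B$. The function $D$ does not depend on $w$.

The amount $s_*/4$ is available at date 1, so exercise at date 0 is not optimal. Thus

$$Q=E[h_1]+2\lambda E[D(x)]$$

and $E[h_1]$ is available from Proposition 1. The event $\bar x>B$ has probability at most $k\nu e^{-\nu^2/2}$. By Cauchy–Schwarz and the moment bound for mild instances, its contribution to $E[D]$ is smaller than any power of $1/\nu$.

Let $n'\le k\nu$ be the number of inputs. The rest of $E[D]$ equals

$$\Delta(w)=\sum_A\Phi(z)^{n'-|A|}\int_{[-L,L]^A}D_A(x)\prod_{i\in A}\frac wL\,\phi\big(z+w(1+x_i/L)\big)\,dx$$

where $A$ ranges over the sets of inputs that meet every list. This is an entire function of $w$. For complex $|w|\le1/z$, each value of $\phi$ in the product has modulus at most $e^4\phi(z)\le e^4/(k\nu)$. Hence $|\Delta(w)|\le\exp(2e^4)$ on that disk.

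Only transversals contribute to the coefficient of $w^k$, which is

$$\Delta_k=\Phi(z)^{n'-k}\big(\phi(z)/L\big)^k\,\hat I\sum_{A\text{ transversal}}\tilde f(A)$$

For $J\ge k$, choose constants $b_1,\ldots,b_J$ with $\sum_jb_jj^i=\mathbf 1\{i=k\}$ for $1\le i\le J$. Since $\Delta(0)=0$, Cauchy's estimates give

$$\sum_{j=1}^Jb_j\Delta(jw_0)=\Delta_kw_0^k+O\big((zw_0)^{J+1}\big) \tag{15}$$

The main term is $\chi\nu^{-k}\sum\tilde f$, where $\chi$ is known. We have $\Phi(z)^{n'}\ge1/2$, $\nu\phi(z)=\nu^{-o(1)}$, and $w_0^k\ge2^{-k}/\nu$. So $1/\chi$ is at most $\nu^2$ times a polynomial.

The remainder in (15) is at most $\nu^{-(J+1)/k+o(1)}$. Because $\varepsilon\ge\nu^{-3k}$, a sufficiently large constant $J$ makes it less than $\chi\varepsilon/3$. It therefore suffices to compute $J$ American prices and $J$ European prices to accuracy a constant multiple of $\lambda\chi\varepsilon$. This accuracy is at least $\varepsilon\nu^{-23}$ divided by a polynomial. Each instance has size at most $\nu^2$ times a polynomial. The exponents 23 and 2 do not depend on $k$ or $d$, which gives the stated bound on the work. □

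**Proof of Theorem 2:** Given a circuit $f$ on $m$ bits, define $f_k(v_1,\ldots,v_k)=f(v_1\oplus\cdots\oplus v_k)$, where $\oplus$ is bitwise addition modulo 2. This circuit has depth $d+1$ and size $O(k|f|)$.

(i) Fix $k$ with $\alpha+2c_0/k<2$. Let $\nu=\lceil(20/\varepsilon)^{2/k}\rceil$ and $R=\lceil\varepsilon^{-\gamma}\rceil$, where $0<\gamma<1/k$ is chosen below. If $\nu$ is too small for Proposition 3, then $1/\varepsilon$ is polynomial in $|f|$, and ordinary Monte Carlo suffices. Otherwise, let $\tilde f$ be the function that the proposition associates with $f_k$.

Fill each of the $k$ lists with $\nu$ independent uniform strings. Give each entry an independent uniform label modulo $R$. Let $\mathcal H$ be the set of transversals whose labels sum to zero, and consider the estimator

$$Y=\nu^{-k}\Big(\sum_A\tilde f(A)+R\sum_{A\in\mathcal H}\big(f_k(A)-\tilde f(A)\big)\Big) \tag{16}$$

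Two distinct transversals differ in some entry. Hence the events $\{A\in\mathcal H\}$ are pairwise independent, each with probability $1/R$. Given the strings, $Y$ therefore has mean $\nu^{-k}\sum_Af_k(A)$, and by (6) it has variance at most $\nu^{-k}/R$.

For the same reason, the sums $v_1\oplus\cdots\oplus v_k$ are uniform and pairwise independent. So $E[Y]$ is the mean of $f$, and $\operatorname{var}[Y]\le2\nu^{-k}\le\varepsilon^2/200$. Thus $Y$ is within $\varepsilon/2$ of that mean with probability at least $0.98$.

It remains to compute $Y$. Sorting each list by label divides $\mathcal H$ into $R^{k-1}$ products of sublists. Use Proposition 3, with accuracy $\varepsilon R^{-k}/4$, to sum $\tilde f$ over each of these products and over the full product. The resulting error in (16) is at most $\varepsilon/2$.

Sum $f_k$ over $\mathcal H$ directly. Abandon the computation if $|\mathcal H|>20\nu^k/R$, which has probability at most $0.05$. Up to logarithmic factors, the total work is

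$$|f|^{O(1)}\Big(R^{c_1}\varepsilon^{-\alpha-2c_0/k}+\varepsilon^{-2}/R\Big)$$

where $c_1$ does not depend on $\gamma$. For small $\gamma$, both exponents of $1/\varepsilon$ are less than 2.

(ii) Fix $k>c_0/\gamma$ and let $\nu=2^{\lceil m/k\rceil}$. If $\nu$ is too small for Proposition 3 with $R=2$, then exhaustive search takes time polynomial in $|f|$.

Otherwise, divide the variables into $k$ groups of at most $\lceil m/k\rceil$ each. Let list $l$ contain all assignments to group $l$, extended by zeros. By (6), the sum of $\tilde f$ is zero if $f$ never outputs 1, and is at least $1/2$ otherwise. Accuracy $\varepsilon=\nu^{-k}/5$ distinguishes the two cases. The work is $|f|^{O(1)}\nu^{c_0+\alpha k}$, which is at most $|f|^{O(1)}2^{(\alpha+\gamma)m}$. □

**Proof of Theorem 3:** Dyer and Frieze (1988) show that it is #P-hard to compute the volume of $\{y\in[0,1]^m:a\cdot y\le b\}$, given positive integers $a_1,\ldots,a_m$ and $b$. By inclusion–exclusion, this volume is a multiple of $1/(m!\prod a_i)$. It equals $1+I'(b)$, where

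$$I(b)=\int_{[0,1]^m}(a\cdot y-b)^+dy$$

The function $I'$ is 1-Lipschitz, so a difference quotient recovers the volume from sufficiently accurate values of $I$. With $A=\sum a_i$, it is enough to compute $I(b)$ to any polynomial number of digits for rational $b\in[0,A]$.

Let $N$ be a large integer and $\lambda=4^{-N}$, with $2m\lambda A\le1$. Set $r=K=0$. Include one riskless asset worth 1 at date 1 and $1-\lambda b$ at date 2. Include $m$ risky assets with a common volatility $\sigma$ and

$$e^{-\delta_i}=\lambda a_i,\qquad S^i_0=e^{3\sigma^2/2}/(\lambda a_i)$$

We use the values $\sigma^2=mN^3/j\ge N^2$ for $j=1,\ldots,N$. The vector $y$ of risky prices at date 1 then has density $c_\sigma^m\,w(y)^j$, where

$$c_\sigma=\frac{e^{-\sigma^2/2}}{\sigma\sqrt{2\pi}},\qquad w(y)=\exp\Big(-\sum_i\frac{(\ln y_i)^2}{2mN^3}\Big)$$

Suppose for the moment that exercise at date 0 is not allowed. The price is then $Q_1=E[h_1]+E[D(y)]$, where $D(y)=(V(y)-\max(1,\bar y))^+$ and $V(y)=E[h_2\mid y]$.

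Nonnegative numbers satisfy

$$\sum_i z_i-\sum_{i<l}\sqrt{z_iz_l}\le\max_i z_i\le\sum_i z_i$$

A lognormal variable with mean 1 and log-variance $\sigma^2$ has expected square root $e^{-\sigma^2/8}$. Hence $V(y)\le1+\lambda(a\cdot y-b)$ everywhere, and on $[0,1]^m$ the two sides differ by at most $(m+1)^2e^{-N^2/8}$. The upper bound also shows that $D(y)>0$ implies $\bar y\le1+2\lambda A$ and $D(y)\le2\lambda A$. Treating the cube and the thin shell around it separately, we get

$$\Big|\frac{E[D]}{\lambda c_\sigma^m}-\int_{[0,1]^m}(a\cdot y-b)^+w(y)^jdy\Big|\le(m+1)^24^Ne^{-N^2/8}+8mA^24^{-N} \tag{17}$$

Combine the $N$ instances using

$$\sum_{j=1}^N(-1)^{j+1}\binom Nj w^j=1-(1-w)^N$$

If all $y_i\in[e^{-N},1]$, then $1-w(y)\le1/2$. The combined integrals therefore differ from $I(b)$ by at most $A(2^{-N}+me^{-N})$. The errors in (17) are multiplied by at most $2^N$, so they remain exponentially small in $N$. Proposition 1 supplies $E[h_1]$, and $\lambda c_\sigma^m\ge2^{-\mathrm{poly}(m,N)}$. Thus polynomially many digits of the prices $Q_1$ determine $I(b)$ to the required accuracy.

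To allow exercise at date 0, add one independent asset $S'$ with no dividends, volatility $\sigma'$, and initial price $H$ equal to the largest of the other initial prices. Waiting until date 1 is then at least as good as exercising at once. With $h_t$ denoting the payoff before $S'$ was added,

$$h_t+S'_t-\sqrt{h_tS'_t}\le\max(h_t,S'_t)\le h_t+S'_t$$

Since $S'$ is a martingale, the new price lies between $Q_1+H-2H\sqrt{m+1}\,e^{-\sigma'^2/8}$ and $Q_1+H$. A polynomially large $\sigma'$ makes the difference negligible. Finally, (3) allows all parameters to be rounded to polynomially many bits. □
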